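# AN ALMOST-LINEAR TIME ALGORITHM FOR SOLVING GENERALIZED MINIMUM COST FLOW PROBLEMS TO HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama, Anazawa, and Iwaki gave a flow-based algorithm for a generalized transshipment problem with nonnegative demands and no capacities, and proposed the capacitated problem for further study. We treat that problem with arbitrary supplies and demands, and more generally every LP problem with bounded variables and at most two nonzero components in each column. Let $N$ be the number of rows and columns together, and let $W$ bound the numerators and denominators of the data, including the capacities. We show that a feasible instance can be solved, up to an additive error $\delta$ in the cost and in the equality constraints, by $\log^{O(1)}(NW/\delta)$ minimum cost flow computations in networks of nearly linear size *without gains*. This gives a deterministic algorithm running in $N^{1+o(1)}\log^{O(1)}(W/\delta)$ time. The best previous bound known to us for this type of guarantee grows like $N^{3/2}$ on sparse networks. The same result holds for bounded LP problems with two variables per inequality. The algorithm is not exact and not strongly polynomial. Its main tool is a convex and submodular penalty function that splits each gain constraint into a vertex term and an ordinary edge term.

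**Keywords:** Linear programming, network flow, generalized minimum cost flow, two variables per inequality, almost-linear time algorithm

## 1. Introduction

This paper shows that, for high-accuracy computation, flows with gains are no harder than ordinary flows, up to polylogarithmic factors. In a network with gains, one unit of flow entering an edge $k$ leaves it as $\gamma_k>0$ units. The generalized minimum cost flow problem asks for a cheapest flow that meets given supplies, demands, and capacities. As in Nakayama, Anazawa, and Iwaki [16], $m$ denotes the number of vertices (rows) and $n$ the number of edges (columns). We put $N:=m+n$.

We first recall the exact algorithms. Early work includes Jewell [12] and Truemper [19]. Combinatorial polynomial time algorithms are due to Goldberg, Plotkin, and Tardos [10] for the maximum flow version and to Wayne [21] for the minimum cost version. Strongly polynomial algorithms were given by Adler and Cosares [2] and in [16] for uncapacitated problems with demands of one sign, and by Végh [20] and Olver and Végh [17] for the maximum flow version. Dadush, Koh, Natura, Olver, and Végh [8] obtained one for the minimum cost version. All of these bounds are at least quadratic in $N$ on sparse networks.

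Faster algorithms are known if a small additive error $\delta$ is allowed and the running time may depend polylogarithmically on $1/\delta$ and on the data. Suppressing such factors, Daitch and Spielman [9] obtained time $n^{3/2}$ for networks with losses, and Lee and Sidford [15] improved it to $n\sqrt m$. Jiang, Kapralov, Li, and Sidford [13] obtained randomized time $n+m^{3/2}$ for all LP problems with two nonzero components per column. To our knowledge this is the best previous bound. Ordinary minimum cost flows, in contrast, can be computed in time $n^{1+o(1)}$ [4, 5]. We close this gap.

We now state the problems and the result. Let $A\in\mathbb Q^{m\times n}$ have columns $a_1,\dots,a_n$, and let $b\in\mathbb Q^m$, $c\in\mathbb Q^n$, and $u\in\mathbb Q^n_+$. We assume the following.

**(A)** Each column of $A$ has at most two nonzero components. All numerators and denominators in $A,b,c,u$ have absolute value at most an integer $W\ge2$.

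We consider two problems:

$$\mathbf P:\quad\text{minimize } c^\top x\quad\text{subject to } Ax=b,\ \ 0\le x\le u;$$

$$\mathbf D:\quad\text{maximize } b^\top y\quad\text{subject to } A^\top y\le c,\ \ \|y\|_\infty\le W.$$

The generalized minimum cost flow problem is the case of $\mathbf P$ in which column $k$ has the entries $-1$ and $\gamma_k$. Write $t_+:=\max\{t,0\}$. By weak duality, every $\pi\in\mathbb R^m$ gives the lower bound

$$\psi(\pi):=b^\top\pi-\sum_{k=1}^n u_k(a_k^\top\pi-c_k)_+\ \le\ \mathrm{opt}(\mathbf P).$$

By **MCF** we mean any exact algorithm for the ordinary minimum cost flow problem with integer data.

**Theorem 1.1.** *Assume (A), let $0<\delta<1$, and put $L:=\lceil\log_2(NW/\delta)\rceil$. Each task below can be carried out deterministically with $O(L^7)$ calls of MCF and $N L^{O(1)}$ further time. Each call has $O(NL^3)$ edges and $O(L^2)$-bit data.*

*(i) Find $x$ with $0\le x\le u$ and a vector $\pi$ such that, if $\mathbf P$ is feasible,*
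$$\|Ax-b\|_1\le\delta,\qquad c^\top x\le\psi(\pi)+\delta\le\mathrm{opt}(\mathbf P)+\delta .$$

*(ii) Find $y$ with $\|y\|_\infty\le W$ such that, if $\mathbf D$ is feasible,*
$$\sum_k(a_k^\top y-c_k)_+\le\delta,\qquad b^\top y\ge\mathrm{opt}(\mathbf D)-\delta .$$

*Consequently, both tasks take deterministic time $N^{1+o(1)}\log^{O(1)}(W/\delta)$.*

The guarantee is of the same type as in [13]. Gains may be larger or smaller than one, and no condition number enters the bound. If MCF is the algorithm announced in the recent preprint [22], the expected time becomes $NL^{O(1)}$.

An uncapacitated problem is covered when it has an optimal solution with components at most $W$. Since gains multiply along paths, such a $W$ may have to be exponential in $m$, and then our bound is not almost linear.

Theorem 1.1 follows from Theorem 5.1, which concerns sums of Lipschitz convex functions of two-variable linear forms. After the preliminaries in Section 2, the proof has three parts.

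(i) Section 3 introduces the penalty function $(s-t)_+^p/s$. When the variables are changed multiplicatively, its increment can be replaced by a vertex term plus an edge term without gain. This costs only a factor $O(p^2)$ in the progress of a step.

(ii) Section 4 minimizes a sum of such penalties by a descending sequence of boxes. With $p$ logarithmic, this solves a residual LP problem within a factor of four.

(iii) Section 5 turns the constant factor into high accuracy and recovers a flow.

Several ingredients have precedents. Relabeling the vertices and then solving ordinary flow problems goes back to [10, 19]. The lattice structure of pre-Leontief systems and of submodular functions is classical [7, 18], and our box descent resembles the monotone descent for convex tension problems [14]. Box-constrained steps appear in [6], and iterative refinement by constant-factor solutions appears in [1]. What is new is the penalty function with its splitting property (Theorem 3.1), and the resulting reduction with polylogarithmically many calls.

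## 2. Preliminaries

For vectors, $\vee$, $\wedge$, and $\circ$ denote the componentwise maximum, minimum, and product, and $\mathbf 1$ is the all-ones vector. A function $G$ is *submodular* if
$$G(y\vee y')+G(y\wedge y')\le G(y)+G(y')$$
for all $y,y'$. The *length* of a rational number is its number of bits. Running times include the cost of arithmetic on such numbers.

### 2.1. Relations between general and monotone problems

The problem that we actually solve is

$$\mathbf C:\quad\text{minimize } G(y):=\sum_{k=1}^n g_k(a_k^\top y)\quad\text{subject to } y\in[-1,1]^m .$$

**Assumption 2.1.** For a given integer $L\ge2$, the following hold.

1. We have $N=m+n\le2^L$.
2. Each $a_k\in\mathbb Q^m$ has at most two nonzero components, with numerators and denominators at most $2^L$ in absolute value.
3. Each $g_k:\mathbb R\to\mathbb R$ is convex and $2^L$-Lipschitz. Its value at a rational point is rational, and is computable in time polynomial in $L$ and the length of the point.

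An instance is *monotone* if each linear form is written as $\alpha_ky_i-\beta_ky_j$ with $\alpha_k,\beta_k\ge0$ and $i\ne j$. The following doubling construction is standard; see [11].

**Proposition 2.1.** *Problem $\mathbf C$ reduces to a monotone instance with $2m$ variables and $2n$ terms. The optimal value is unchanged, and the additive error of a solution does not increase.*

*Proof.* Use the indices $\pm1,\dots,\pm m$, and extend $y\in\mathbb R^m$ by $y_{-i}:=-y_i$. Each $a_k^\top y$ then equals $\alpha_ky_i-\beta_ky_j$ for some $\alpha_k,\beta_k\ge0$ and distinct indices $i=i(k)$, $j=j(k)$. For $Y\in[-1,1]^{2m}$ define
$$\tilde G(Y):=\sum_k\Big(\tfrac12g_k(\alpha_kY_i-\beta_kY_j)+\tfrac12g_k(\beta_kY_{-j}-\alpha_kY_{-i})\Big).$$
The extension of $y$ has value $G(y)$. Conversely, given $Y$, put $y_i:=(Y_i-Y_{-i})/2$. The two arguments of $g_k$ have average $a_k^\top y$, so $G(y)\le\tilde G(Y)$ by convexity. □

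**Lemma 2.1.** *The objective function of a monotone instance is submodular.*

*Proof.* Consider one term $g(\alpha y_i-\beta y_j)$. If $(y_i,y_j)$ and $(y'_i,y'_j)$ are comparable, equality holds. Otherwise the arguments of $g$ at $y\vee y'$ and $y\wedge y'$ lie between those at $y$ and $y'$ and have the same sum. Convexity of $g$ gives the inequality. □

### 2.2. Dyadic interpolation

**Lemma 2.2.** *Let $T\ge1$ be a power of two and $J\ge1$ an integer. Let $f$ be convex and $K$-Lipschitz on $[-T,T]$, with $f(0)=0$. Let $\hat f$ be its piecewise linear interpolant at the nodes $0$ and $\pm2^l$ $(-J\le l\le\log_2T)$. Then, for $|\xi|\le T$,*
$$f(\xi)\le\hat f(\xi),\qquad \hat f(\xi/2)\le\tfrac12f(\xi)+K2^{-J}. \tag{2.1}$$
*Moreover, $\hat f$ has a representation with $O(J+\log T)$ terms*
$$\hat f(\xi)=\kappa\xi+\sum_hv_h(\pm\xi-\tau_h)_+ , \tag{2.2}$$
*where $|\kappa|\le K$, $v_h\ge0$, $\sum_hv_h\le2K$, and each $\tau_h$ is a nonnegative node.*

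*Proof.* The function $\hat f$ is convex, $K$-Lipschitz, and at least $f$. If $|\xi|\ge2^{-J}$, there is a node $\omega$ between $\xi/2$ and $\xi$. Both functions are convex and vanish at $0$, so
$$\frac{\hat f(\xi/2)}{|\xi|/2}\le\frac{\hat f(\omega)}{|\omega|}=\frac{f(\omega)}{|\omega|}\le\frac{f(\xi)}{|\xi|}.$$
If $|\xi|<2^{-J}$, then both $|\hat f(\xi/2)|$ and $|f(\xi)|/2$ are at most $K2^{-J}/2$. This proves (2.1).

For (2.2), let $\kappa$ be the slope just to the left of $0$, and let the $v_h$ be the increases of the slope at the nodes. □

### 2.3. Ordinary flows and tension problems

We use the following known result.

**Theorem 2.1.** ([4]) *Consider an ordinary minimum cost flow problem with $r$ edges, integer demands and capacities bounded by $U\ge2$, and integer costs bounded by $C\ge2$ in absolute value. It can be solved exactly in deterministic time $r^{1+o(1)}\log U\log C$.*

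A *tension function* of $z=(z_1,\dots,z_\nu)$ is a sum
$$M(z)=\sum_kf_k(z_{i(k)}-z_{j(k)}),$$
where $i(k),j(k)\in\{0,\dots,\nu\}$, $z_0:=0$, and each $f_k$ is convex with $f_k(0)=0$. No gains occur in it. The next lemma rests on the usual duality between tensions and flows; see [3].

**Lemma 2.3.** *Let $M$ be a tension function with at most $r\le2^B$ terms and variables. Suppose that each $f_k$ is $2^B$-Lipschitz on $[-1,1]$, and that its values at rationals of length $O(B)$ are rationals computable in time $B^{O(1)}$. Let $Z$ be a box with $0\in Z\subseteq[-\frac12,\frac12]^\nu$ whose endpoints have length $B^{O(1)}$. Then we can find $z\in Z$ with*
$$M(z)\le\tfrac12\min_ZM+2^{-B}.$$
*This takes two calls of MCF, each with $O(rB)$ edges and $O(B)$-bit data, and $rB^{O(1)}$ further time.*

*Proof.* Apply Lemma 2.2 to every term with $T=1$ and $J=3B+1$, and call the sum $\hat M$. Since $z\in Z$ implies $z/2\in Z$, we have $M\le\hat M$ on $Z$ and
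$$\min_Z\hat M\le\tfrac12\min_ZM+2^{-B-1}.$$
It remains to minimize $\hat M$ over $Z$ within $2^{-B-1}$.

On $[-1,1]$ we have $\kappa\xi=|\kappa|(\pm\xi+1)_+-|\kappa|$, with the sign of $\kappa$. Hence on $Z$, up to a constant, $\hat M$ is a sum of $O(rB)$ terms
$$\sum_hv_h(z_{i(h)}-z_{j(h)}-\tau_h)_+,\qquad v_h\ge0,\quad|\tau_h|\le1. \tag{2.3}$$
Round the $v_h$ and the endpoints of $Z$ toward zero, to multiples of $2^{-B'}$. Each positive part in (2.3) is at most $2$ on $Z$, and $\hat M$ is $2^{2B+1}$-Lipschitz in the maximum norm. So for a suitable $B'=O(B)$ with $B'\ge J$, an exact solution of the rounded problem is accurate enough.

Next replace each bound on a variable by a term of the form (2.3) whose weight exceeds the sum of the original weights. Moving a violating variable to its bound then strictly decreases the sum. Thus we must minimize a function (2.3) without constraints. After scaling, its data are $O(B)$-bit integers.

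For each $h$, create an edge from $j(h)$ to $i(h)$ with capacity $v_h$ and cost $\tau_h$. For every circulation $x$ with $0\le x\le v$, the sum (2.3) is at least
$$\sum_hx_h(z_{i(h)}-z_{j(h)}-\tau_h)=-\tau^\top x .$$
Equality holds if all edges of the residual graph of $x$ have nonnegative reduced cost with respect to $z$. The first call of MCF finds a minimum cost circulation, whose residual graph has no negative cycle. Join a new root to all vertices by edges of cost zero. The distances from the root, shifted so that $z_0=0$, are then optimal.

To find these distances, let the second call send one unit from the root to every vertex of this graph, with all capacities equal to $\nu+1$. The optimal cost is the sum of the distances. Hence an optimal flow uses only edges of reduced cost zero with respect to the distances. Its support reaches every vertex from the root, so a graph search along the support gives all the distances. □

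## 3. Splitting of a Gain Constraint

### 3.1. A convex and submodular penalty

Fix an integer $p\ge6$ and define
$$\varphi(s,t):=\frac{(s-t)_+^p}{s}\qquad(s>0,\ t\in\mathbb R).$$

**Lemma 3.1.** *The function $\varphi$ is convex. On the region $s>0$, $t\ge0$, the following statements (i)–(iii) hold.*

*(i) $\varphi$ is submodular.*

*(ii) $0\le\varphi(s,t)\le(s-t)_+^{p-1}$.*

*(iii) Both partial derivatives have absolute value at most $ps^{p-2}$.*

*Proof.* The function $(s-t)_+^{p/2}$ is convex and nonnegative. The function $\xi^2/s$ is jointly convex, and is nondecreasing in $\xi\ge0$. Hence $\varphi$ is convex.

For $t\ge0$ put $\omega:=(1-t/s)_+\in[0,1]$. Then
$$\varphi=(s-t)_+^{p-1}\omega,\qquad\frac{\partial\varphi}{\partial t}=-p(s-t)_+^{p-2}\omega,\qquad\frac{\partial\varphi}{\partial s}=(s-t)_+^{p-2}\omega(p-\omega).$$
These formulas give (ii) and (iii). They also show that $\partial\varphi/\partial t$ is nonincreasing in $s$, which gives (i). □

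### 3.2. Vertex terms and edge terms

Fix $s>0$ and $t\ge0$. Suppose that $s$ is multiplied by $1+z_i$ and $t$ by $1+z_j$. In terms of $\zeta=z_i$ and $d=z_i-z_j$, the increment of $\varphi$ is
$$F(\zeta,d):=\varphi\big(s(1+\zeta),\,t(1+\zeta-d)\big)-\varphi(s,t)\qquad(\zeta>-1).$$
The function $F$ is convex and $F(0,0)=0$. Its restrictions to the two axes are given by
$$V(\zeta):=\varphi(s,t)\big((1+\zeta)_+^{p-1}-1\big),\qquad E(d):=\varphi(s,t-td)-\varphi(s,t). \tag{3.1}$$
Both are convex on $\mathbb R$ and vanish at $0$. The term $V$ involves one variable, and $E$ involves only the difference $z_i-z_j$. The next theorem compares them with $F$ from both sides, with constants independent of $s$ and $t$.

**Theorem 3.1.** *Put $\lambda:=2^{-12}p^{-2}$. For all $|\zeta|\le1/3$ and $d\in\mathbb R$, we have*
$$F(\zeta,d)\le\tfrac12V(2\zeta)+\tfrac12E(2d), \tag{3.2}$$
$$V(\lambda\zeta)+E(\lambda d)\le\lambda F(\zeta,d). \tag{3.3}$$

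*Proof.* The point $(\zeta,d)$ is the midpoint of $(2\zeta,0)$ and $(0,2d)$, which proves (3.2).

Put $\theta:=2\lambda=2^{-11}p^{-2}$. The point $(0,\lambda d)$ is the midpoint of $(\theta\zeta,\theta d)$ and $(-\theta\zeta,0)$. Hence convexity gives
$$E(\lambda d)\le\tfrac12F(\theta\zeta,\theta d)+\tfrac12V(-\theta\zeta),\qquad V(\lambda\zeta)\le\tfrac12V(\theta\zeta).$$
So (3.3) follows once we show
$$V(\theta\zeta)+V(-\theta\zeta)\le\theta F(\zeta,d)-F(\theta\zeta,\theta d). \tag{3.4}$$

If $s\le t$, then $V$ vanishes identically, and (3.4) holds by convexity of $F$. Assume $s>t$, and put $\chi:=\zeta+td/(s-t)$. For $0\le\omega\le1$ define
$$f(\omega):=1+\frac{F(\omega\zeta,\omega d)}{\varphi(s,t)}=\frac{(1+\omega\chi)_+^p}{1+\omega\zeta}.$$
Since $p\theta|\zeta|\le1$, the left side of (3.4) divided by $\varphi(s,t)$ is at most
$$2\cosh(p\theta\zeta)-2\le2p^2\theta^2\zeta^2.$$
As $f(0)=1$, it is enough to prove
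$$\theta f(1)+(1-\theta)f(0)-f(\theta)\ge2p^2\theta^2\zeta^2. \tag{3.5}$$

*Case (a): $\chi\ge-3/p$.* On $[0,1]$ we have $1+\omega\chi>0$ and $(1+\omega\chi)^p\ge(1-3/p)^p\ge2^{-6}$. Put $X:=\chi/(1+\omega\chi)$ and $Y:=\zeta/(1+\omega\zeta)$. Differentiating twice and minimizing over $X$, we obtain
$$f''=f\cdot\big(p(p-1)X^2-2pXY+2Y^2\big)\ge f\cdot\Big(2-\frac p{p-1}\Big)Y^2\ge\tfrac45fY^2 .$$
Since $0<1+\omega\zeta\le4/3$, it follows that
$$f''\ge\tfrac45\cdot2^{-6}\cdot\big(\tfrac34\big)^3\zeta^2\ge2^{-8}\zeta^2 .$$
Thus the left side of (3.5) is at least
$$2^{-9}\theta(1-\theta)\zeta^2\ge2^{-10}\theta\zeta^2=2p^2\theta^2\zeta^2 .$$

*Case (b): $\chi<-3/p$.* Since $\theta\le1/10$, we have
$$f(\theta)\le\frac{e^{-3\theta}}{1-\theta/3}\le\frac{1-3\theta+\frac92\theta^2}{1-\theta/3}\le1-2\theta .$$
Also $f(1)\ge0$. Hence the left side of (3.5) is at least $\theta$, and $\theta\ge2p^2\theta^2\zeta^2$. □

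**Remark** The division by $s$ is essential. Take $s>t>0$ and use $(s-t)_+^p$ in place of $\varphi$. Along a direction with $\chi=0$ and $\zeta\ne0$, the increment is zero, while the sum of the two axis increments is positive. So (3.3) would fail for every $\lambda>0$. The factor $1/s$ supplies the missing curvature. For large $p$, it changes the threshold at which the penalty becomes large by only a constant factor.

## 4. Residual Problem

In this section we consider
$$\mathbf R:\quad\text{minimize }\ell(q)\quad\text{subject to }\alpha_eq_{i(e)}-\beta_eq_{j(e)}\le1\ \ (e\in\mathcal E),\quad q\in[0,1]^\nu .$$
Here $\alpha_e,\beta_e\ge0$ and $i(e)\ne j(e)$. The linear function $\ell(q)=\sum_k\ell_kq_{i_k}$ is given as a list of terms, in which a variable may occur several times. Since $q=0$ is feasible, $\mathrm{opt}(\mathbf R)\le0$.

Let $r$ be the total number of variables, constraints, and terms. We are given an integer $\Lambda\ge2$ such that all data have length $\Lambda^{O(1)}$ and, with $H:=2^\Lambda$,
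$$r\le H,\qquad\alpha_e,\beta_e\le H,\qquad\sum_k|\ell_k|\le H .$$
A constraint with $\alpha_e\le1$ is redundant, so we assume that every $\alpha_e>1$.

Take $p:=2\Lambda+2$, and define on $(0,1]^\nu$
$$\Phi(q):=\ell(q)+\sum_{e\in\mathcal E}\varphi(\alpha_eq_{i(e)},\beta_eq_{j(e)}).$$
By Lemma 3.1, $\Phi$ is convex and submodular. It is also Lipschitz in the maximum norm with constant $\Gamma:=4pH^p$. In particular, any two of its values differ by at most $\Gamma$.

With $\lambda$ as in Theorem 3.1, we use the parameters
$$K_1:=3\lceil\log_2(4H\Gamma)\rceil,\quad\eta:=\frac1{4HK_1},\quad K_2:=\frac4\lambda\Big\lceil\log_2\frac{2\Gamma}\eta\Big\rceil,\quad\varepsilon:=\frac{\lambda\eta}{16}.$$
Let $\rho$ be the largest integer power of two not exceeding $\varepsilon/\Gamma$. Note that $K_1=O(\Lambda^2)$, $K_2=O(\Lambda^4)$, and $\log(1/\rho)=O(\Lambda^2)$. A *grid point* is a point of $(0,1]^\nu$ whose components are multiples of $\rho$.

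### 4.1. Minimization in a box

For a grid point $w$, let $V_e$ and $E_e$ be the functions (3.1) with $s=\alpha_ew_{i(e)}$ and $t=\beta_ew_{j(e)}$. Define
$$M_w(z):=\ell(w\circ z)+\frac12\sum_{e\in\mathcal E}\Big(V_e(2z_{i(e)})+E_e\big(2(z_{i(e)}-z_{j(e)})\big)\Big).$$
This is a tension function. Summing (3.2) and (3.3) over $e$, we obtain, for $\|z\|_\infty\le1/3$,
$$\frac2\lambda M_w\Big(\frac\lambda2z\Big)\ \le\ \Phi(w+w\circ z)-\Phi(w)\ \le\ M_w(z). \tag{4.1}$$

For every $e$ we have $\rho\le s\le H$ and $0\le t\le H$. So each term of $M_w$ has Lipschitz constant at most $p(3H)^p/\rho$ on $[-1,1]$. Therefore Lemma 2.3 applies to $M_w$ with some $B=O(\Lambda^2)$ satisfying $2^{-B}\le\varepsilon$.

For a grid point $y$, write $\mathrm{Box}(y):=\{q:\frac34y\le q\le y\}$.

**BoxMinimize**$(y)$

**(Output)** A grid point $w\in\mathrm{Box}(y)$.

**(S1)** Let $w\leftarrow y$.

**(S2)** Repeat (S2.1) and (S2.2) $K_2$ times, and then return $w$.

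- **(S2.1)** Let $Z:=\{z:w+w\circ z\in\mathrm{Box}(y)\}$. By Lemma 2.3, find $z\in Z$ with $M_w(z)\le\frac12\min_ZM_w+\varepsilon$.
- **(S2.2)** Let $w\leftarrow w+w\circ z$, and round each component up to a multiple of $\rho$.

**Proposition 4.1.** *The output of BoxMinimize$(y)$ satisfies $\Phi(w)\le\min_{\mathrm{Box}(y)}\Phi+\eta$.*

*Proof.* Since $y$ is a grid point, rounding up keeps $w$ in $\mathrm{Box}(y)$. Hence $0\in Z\subseteq[-\frac14,\frac13]^\nu$ in every iteration.

Let $D:=\Phi(w)-\min_{\mathrm{Box}(y)}\Phi$ at the start of an iteration. Let $z^*\in Z$ correspond to a minimizer of $\Phi$ on the box. Then $\lambda z^*/2\in Z$, and the left inequality of (4.1) gives
$$\min_ZM_w\le-\lambda D/2.$$
By the right inequality, the step found in (S2.1) increases $\Phi$ by at most $-\lambda D/4+\varepsilon$. Rounding adds at most $\Gamma\rho\le\varepsilon$.

So the new value of $D$ is at most $(1-\lambda/4)D+2\varepsilon$. After $K_2$ iterations it is at most
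$$(1-\lambda/4)^{K_2}\Gamma+8\varepsilon/\lambda\le\eta .\qquad\square$$

### 4.2. Descending sequence of boxes

A minimizer of $\Phi$ may have components of very different magnitudes, so one box is not enough. We start from the top and only move down. Submodularity ensures that we lose almost nothing by never moving up again.

**SolveResidual**$(\mathbf R)$

**(Output)** A feasible solution of $\mathbf R$.

**(S1)** Let $y^0\leftarrow\mathbf 1$.

**(S2)** For $l=0,\dots,K_1-1$, let $y^{l+1}\leftarrow$ BoxMinimize$(y^l)$.

**(S3)** Return $y^{K_1}/2$.

**Proposition 4.2.** *We have $\Phi(y^{K_1})\le\inf\Phi+1/(2H)$.*

*Proof.* Fix $q\in(0,1]^\nu$ and put $q^l:=q\wedge y^l$. Then $q^0=q$ and $q^{l+1}=q^l\wedge y^{l+1}$.

The point $q^l\vee y^{l+1}$ lies in $\mathrm{Box}(y^l)$. Hence submodularity and Proposition 4.1 give
$$\Phi(q^{l+1})\le\Phi(q^l)+\Phi(y^{l+1})-\Phi(q^l\vee y^{l+1})\le\Phi(q^l)+\eta .$$
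Thus $\Phi(q^l)\le\Phi(q)+l\eta$.

The point $\frac34y^l+\frac14q^l$ also lies in $\mathrm{Box}(y^l)$. Hence convexity and Proposition 4.1 give
$$\Phi(y^{l+1})\le\tfrac34\Phi(y^l)+\tfrac14\Phi(q^l)+\eta .$$
By induction,
$$\Phi(y^l)-\Phi(q)\le(3/4)^l\,\Gamma+l\eta .$$
For $l=K_1$, each term on the right is at most $1/(4H)$. □

**Theorem 4.1.** *SolveResidual returns a feasible solution $q$ of $\mathbf R$ with*
$$\ell(q)\le\tfrac14\mathrm{opt}(\mathbf R)+2^{-\Lambda}.$$
*It makes $O(\Lambda^6)$ calls of MCF, each with $O(r\Lambda^2)$ edges and $O(\Lambda^2)$-bit data, and takes $r\Lambda^{O(1)}$ further time.*

*Proof.* Let $q^*$ be optimal for $\mathbf R$. At $q^*/2$, the left side of every constraint is at most $1/2$. Apply Lemma 3.1(ii) at positive points tending to $q^*/2$. This gives
$$\inf\Phi\le\tfrac12\mathrm{opt}(\mathbf R)+H2^{1-p}=\tfrac12\mathrm{opt}(\mathbf R)+\frac1{2H}.$$
By Proposition 4.2, the point $y:=y^{K_1}$ satisfies
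$$\ell(y)\le\Phi(y)\le\tfrac12\mathrm{opt}(\mathbf R)+1/H\le1 .$$
This proves the bound on $\ell(y/2)$.

Since $\ell(y)\ge-H$, every penalty term at $y$ is at most $2H$. Therefore
$$(\alpha_ey_{i(e)}-\beta_ey_{j(e)})_+^p\le2H\alpha_ey_{i(e)}\le2H^2<2^p ,$$
so $y/2$ is feasible.

Lemma 2.3 is used $K_1K_2=O(\Lambda^6)$ times. All iterates are grid points, so each term of $M_w$ is evaluated exactly in time $\Lambda^{O(1)}$. □

## 5. Our Algorithms

### 5.1. Main algorithm

Let $\mathbf C$ satisfy Assumption 2.1. After applying Proposition 2.1, we write the objective function as
$$G(y)=\sum_kg_k(t_k(y)),\qquad t_k(y):=\alpha_ky_{i(k)}-\beta_ky_{j(k)},\qquad0\le\alpha_k,\beta_k\le2^L .$$
There are at most $2^{L+1}$ terms, so $G$ is $2^{3L+2}$-Lipschitz in the maximum norm. Put
$$T:=2^{L+1},\qquad J:=3L+8,\qquad\sigma:=2^{-3L-9},\qquad\varepsilon_0:=2^{-L-7}.$$

For a current point $y$ we define two instances $\mathbf R^+(y)$ and $\mathbf R^-(y)$ of $\mathbf R$. They describe the upward and the downward steps from $y$.

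Let $\hat f_k$ be the interpolant of Lemma 2.2 for the function $\xi\mapsto g_k(t_k(y)+\xi)-g_k(t_k(y))$. Put
$$\hat G(\Delta):=\sum_k\hat f_k(t_k(\Delta)).$$
The upward and the downward steps are the vectors
$$\Delta^\pm(q):=(\pm\mathbf 1-y)\circ q\qquad(q\in[0,1]^{2m}).$$
Any such step $\Delta$ has $|t_k(\Delta)|\le T$. So (2.1) gives
$$G(y+\Delta)-G(y)\le\hat G(\Delta),\qquad\hat G(\Delta/2)\le\tfrac12\big(G(y+\Delta)-G(y)\big)+\varepsilon_0 . \tag{5.1}$$

Fix a sign. By (2.2), $\hat G(\Delta^\pm(q))$ is a linear function of $q$ plus $O(NL)$ terms of the form
$$v_h(\alpha q_i-\beta q_j-\tau_h)_+,\qquad0\le\alpha,\beta\le T,\quad\tau_h\ge0, \tag{5.2}$$
where $\sum_hv_h\le2^{2L+2}$. For each such term, introduce a new variable $q'_h\in[0,1]$. Replace the term by $v_h(Tq'_h-\beta q_j)$, and add the two constraints
$$\frac{\alpha q_i-Tq'_h}{\tau_h+\sigma}\le1,\qquad\frac{\beta q_j-Tq'_h}{\sigma}\le1 . \tag{5.3}$$
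The resulting problem is $\mathbf R^\pm(y)$. We denote its objective function by $\ell^\pm$.

**Lemma 5.1.** *The following statements (i) and (ii) hold.*

*(i) Every $q\in[0,1]^{2m}$ satisfies $\mathrm{opt}(\mathbf R^\pm(y))\le\hat G(\Delta^\pm(q))$.*

*(ii) Every feasible solution $(q,q')$ satisfies $\hat G(\Delta^\pm(q))\le\ell^\pm(q,q')+\varepsilon_0$.*

*Proof.* For (i), choose $Tq'_h:=\max\{\alpha q_i-\tau_h,\beta q_j\}\in[0,T]$. This satisfies (5.3), and the replacing term equals (5.2).

For (ii), the constraints (5.3) imply
$$Tq'_h-\beta q_j\ge(\alpha q_i-\beta q_j-\tau_h)_+-\sigma .$$
Multiply by $v_h$, sum over $h$, and use $\sigma\sum_hv_h\le\varepsilon_0$. □

The problem $\mathbf R^\pm(y)$ has size $r=O(NL)$, and its coefficients are at most $2^{O(L)}$ in absolute value. If the components of $y$ have length $O(L)$, its data have length $L^{O(1)}$. It then meets the conditions of Section 4 for some $\Lambda=O(L)$ with $2^{-\Lambda}\le\varepsilon_0$.

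**MainAlgorithm**$(\mathbf C)$

**(Output)** A point whose value is within $2^{-L}$ of the optimum.

**(S1)** Make the instance monotone by Proposition 2.1, and let $y\leftarrow0$.

**(S2)** Repeat (S2.1) and (S2.2) $16(4L+3)$ times.

- **(S2.1)** Run SolveResidual on $\mathbf R^+(y)$ and on $\mathbf R^-(y)$. Let $\Delta^+$ and $\Delta^-$ be the steps given by the two outputs.
- **(S2.2)** Let $y\leftarrow y+(\Delta^++\Delta^-)/2$, and round each component toward zero to a multiple of $2^{-4L-9}$.

**(S3)** Map $y$ back by Proposition 2.1 and return it.

### 5.2. Complexity

**Theorem 5.1.** *Under Assumption 2.1, MainAlgorithm finds $y\in[-1,1]^m$ with $G(y)\le\mathrm{opt}(\mathbf C)+2^{-L}$. It makes $O(L^7)$ calls of MCF, each with $O(NL^3)$ edges and $O(L^2)$-bit data, and takes $NL^{O(1)}$ further time.*

*Proof.* Let $y^*$ be optimal for the monotone instance. Let $D:=G(y)-G(y^*)$ at the start of an iteration. By Lemma 2.1,
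$$\big(G(y\vee y^*)-G(y)\big)+\big(G(y\wedge y^*)-G(y)\big)\le-D .$$
The vector $(y\vee y^*)-y$ is an upward step, and $(y\wedge y^*)-y$ is a downward step. Apply Lemma 5.1(i) to their halves, and use the second inequality of (5.1). We obtain
$$\mathrm{opt}(\mathbf R^+(y))+\mathrm{opt}(\mathbf R^-(y))\le-D/2+2\varepsilon_0 .$$
The first inequality of (5.1), Lemma 5.1(ii), and Theorem 4.1 give
$$G(y+\Delta^\pm)-G(y)\le\tfrac14\mathrm{opt}(\mathbf R^\pm(y))+2\varepsilon_0 .$$
By convexity, the averaged step increases $G$ by at most $-D/16+3\varepsilon_0$. Rounding adds at most $\varepsilon_0$. Thus the new value of $D$ is at most $\frac{15}{16}D+4\varepsilon_0$.

Initially $D\le2^{3L+2}$, and $(15/16)^{16}<1/2$. So at the end
$$D\le2^{-(4L+3)}\,2^{3L+2}+64\varepsilon_0=2^{-L}.$$
The complexity follows from $O(L)$ applications of Theorem 4.1 with $r=O(NL)$ and $\Lambda=O(L)$. □

### 5.3. Recovery of a flow

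We finally derive Theorem 1.1. A small quadratic term in the cost lets us read off a flow from an accurate dual solution.

*Proof of Theorem 1.1.* We may assume that $1/\delta$ is a power of two.

(i) Put $Q:=(2nW^2+1)/\delta$ and $\mu:=\delta/(nW^2)$. For $0\le x\le u$ and $y\in[-1,1]^m$ define
$$\mathcal L(x,y):=c^\top x+\frac\mu2\|x\|_2^2+Q\,y^\top(b-Ax),\qquad\Psi(x):=c^\top x+Q\|Ax-b\|_1 .$$
The function $\Psi$ is Lipschitz in the Euclidean norm with constant $K:=nW(1+2Q)$.

The minimizer $x(y)$ of $\mathcal L(\cdot,y)$ is explicit. Its $k$th component is the point of $[0,u_k]$ nearest to $(Qa_k^\top y-c_k)/\mu$. Moreover,
$$G(y):=-\mathcal L(x(y),y)=\sum_kg_k(a_k^\top y)-\sum_iQb_iy_i ,$$
where
$$g_k(t):=\max_{0\le\xi\le u_k}\Big\{\xi(Qt-c_k)-\frac\mu2\xi^2\Big\}.$$
Each $g_k$ is convex, $QW$-Lipschitz, and piecewise quadratic with at most three pieces. Hence $G$ satisfies Assumption 2.1 with a parameter of order $L$. Taking this parameter large enough, we obtain from Theorem 5.1 a point $y$ with
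$$G(y)\le\min G+\delta',\qquad\delta':=\frac{\mu\delta^2}{32K^2}.$$
We output $x:=x(y)$ and $\pi:=Qy$.

Let $(x^*,y^*)$ be a saddle point of $\mathcal L$. Strong convexity in $x$ gives
$$\frac\mu2\|x-x^*\|_2^2\le\mathcal L(x^*,y)-\mathcal L(x,y)\le\mathcal L(x^*,y^*)+G(y)=G(y)-G(y^*)\le\delta' .$$
So $\|x-x^*\|_2\le\delta/(4K)$, and therefore $\Psi(x)\le\Psi(x^*)+\delta/4$.

The quadratic term of $\mathcal L$ lies between $0$ and $\delta/2$. Hence
$$\Psi(x^*)\le\mathcal L(x^*,y^*)\le-G(y)+\delta'\le\psi(\pi)+\delta/2+\delta' .$$
Since $\delta'\le\delta/4$, we conclude that
$$c^\top x+Q\|Ax-b\|_1\le\psi(\pi)+\delta .$$
This proves the bound on the cost. If $\mathbf P$ is feasible, then $\psi(\pi)\le\mathrm{opt}(\mathbf P)\le nW^2$, while $c^\top x\ge-nW^2$. Hence $\|Ax-b\|_1\le(2nW^2+\delta)/Q\le\delta$.

(ii) Put $Q:=(2mW^2+1)/\delta$. After dividing the variables by $W$, Theorem 5.1 minimizes
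$$-b^\top y+Q\sum_k(a_k^\top y-c_k)_+$$
over $\|y\|_\infty\le W$ within $\delta$. If $\mathbf D$ is feasible, the value at the output is at most $-\mathrm{opt}(\mathbf D)+\delta$. Both assertions follow, because $|b^\top y|\le mW^2$ on the whole box.

Finally, taking the algorithm of Theorem 2.1 as MCF gives total time $N^{1+o(1)}L^{O(1)}$, which is $N^{1+o(1)}\log^{O(1)}(W/\delta)$. □

## 6. Conclusion

We reduced the high-accuracy solution of bounded LP problems with two nonzero components per column, or two variables per inequality, to polylogarithmically many ordinary minimum cost flow problems. In particular, the capacitated generalized minimum cost flow problem can be solved in deterministic almost-linear time when $W$ and $1/\delta$ are polynomially bounded. The reduction uses the flow algorithm as a black box, so later improvements for ordinary flows carry over to flows with gains, up to polylogarithmic factors.

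The output satisfies the conservation constraints only up to $\delta$. An exact optimum can require a number of bits proportional to $m$, so our result does not improve the strongly polynomial bounds in [2, 8, 16]. We have not optimized the powers of $L$. Making the running time linear in $\log(W/\delta)$ would be a natural step toward faster exact algorithms.
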